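\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}

\title{Whitening and Second Order Optimization Leave Only Multi-Index Models Learnable, at a Cost of $d$ Examples per Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with a fully connected first layer sees its inputs only through their inner products, and whitening removes information from those inner products. We determine what such a model can still learn. For Gaussian and other elliptical inputs in $d$ dimensions, and for \emph{every} binary target, we prove that a model trained on $n$ whitened examples cannot beat, by more than a constant factor in error, the best function of $O(n/d)$ linear projections and the input norm. No assumption is made on the smoothness of the target, or on depth, width, training loss or training time. We then find the optimal learning curve of every smooth classification task with such inputs, up to a logarithmic factor: its running average is $\min_r\{J_r+rd/n\}$, where $J_r$ is the excess loss of the best model with $r$ directions. Keeping the covariance can replace $rd$ by $r$. The lower bounds hold for affine invariant second order optimizers at any finite width, and have analogues for regularized preconditioners and non-elliptical inputs. As an application, only the affine part of a deep random network can be learned from $o(d^2)$ examples. The proofs rest on a new data processing inequality for random rotations.
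\end{abstract}

\section{Introduction}

Whitening is a linear change of coordinates that gives every direction of input space the same variance. It accelerates training, and many second order optimizers perform it implicitly. \citet{wadia} showed that it also has a cost. A model with a dense, isotropically initialized first layer depends on its inputs $X\in\R^{d\times n}$ only through the Gram matrix $K=X^\top X$. When $n\le d$, whitening the full dataset turns $K$ into the identity, and the model predicts at chance.

Most datasets have $n>d$. For these, \citet{wadia} counted the degrees of freedom that whitening removes from $K$, but obtained no bound on test loss. They expected the harm to fade for $n\gg d$, although a large gap remained in their experiments with ten times more examples than features. This leaves the main question open. Given a task and a sample size, how much of the task can be learned after whitening?

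\subsection{Whitening Leaves Only Multi-Index Models Learnable}

Call a function of $r$ linear projections of the input, together with the input norm, an \emph{$r$-index model}. Such models are the standard test case in the theory of feature learning \citep{bruna}. We show that they are also the only case: for elliptical inputs, any binary target that can be learned from $n$ whitened examples is close to an $r$-index model with $r\le 8n/(d-1)$ (Corollary~\ref{cor:only}).

This structural result determines the learning curve. Let $J_r$ be the excess cross entropy of the best $r$-index model. Averaged over sample sizes up to $n$, the least excess cross entropy attainable from whitened data is
\begin{equation}\label{eq:intro}
\min_{0\le r\le d}\Big\{J_r+\frac{rd}{n}\Big\}
\end{equation}
up to a factor $9$ from below for every task, and up to a logarithm from above for every task with Lipschitz log-probabilities (Theorem~\ref{thm:curve}). For every target there is a covariance for which a learner that keeps the covariance attains Eq.~\ref{eq:intro} with $r$ in place of $rd$ (Theorem~\ref{thm:price}).

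Earlier sample lower bounds from rotation invariance concern particular targets. \citet{ng} obtained $\Omega(d)$ for a halfspace, and \citet{li} obtained $\Omega(d^2)$ for a quadratic threshold; see also \citet{wang} and \citet{lahoti}. General theory expresses sample complexity through the metric entropy of the set of rotated targets \citep{benedek,haussler}, but does not say for which targets this entropy is small. \citet{abbe} treat all targets on the sphere, but answer a different question, namely which of them noisy gradient descent can weakly learn in polynomial time. For two-layer teachers, \citet{nguyen} derived a law of the form of Eq.~\ref{eq:intro} by a cavity argument. For deep random teachers with smooth odd activations, \citet{camilli} proved a reduction to a linear model, conjectured by \citet{cui}, when $n=o(d^{3/2})$. We show that the nonlinear part of such a teacher stays unlearnable for all $n=o(d^2)$ and all Lipschitz activations (Theorem~\ref{thm:deep}).

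\subsection{Second Order Optimization Pays the Same Cost at Every Width}

Whether preconditioning harms generalization is debated. \citet{amari} and \citet{yoshida} find that it can help or hurt, depending on how the target aligns with the covariance. The theory of \citet{wadia} for second order methods covers linear models and the large width limit, without regularization, and they ask for both restrictions to be relaxed.

Our bounds use only symmetry. They apply at every width and depth to undamped second order methods with invertible curvature and a matching initialization (Corollary~\ref{cor:newton}). For a regularized covariance preconditioner, we prove a bound in which $d$ is replaced by the number of eigenvalues that the preconditioner flattens (Corollary~\ref{cor:damped}).

\section{What a Dataset Reveals to a Rotation Invariant Learner}\label{sec:general}

A \emph{task} is the law $P$ of an example $(x,y)$, where $x\in\R^d$ and $y$ lies in a standard Borel space $\cY$. We write $AP$ for the law of $(Ax,y)$. Throughout, $d\ge12$ and logarithms are natural. The input is \emph{spherical} if its law is invariant under $O(d)$.

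A \emph{learner} receives $n$ independent examples, a random seed, and possibly some unlabeled inputs. We call this collection $S$. From $S$ it makes a prediction at a fresh test input. Test losses are averaged over all of this randomness. The learner may be designed with full knowledge of $P$.

\subsection{An Invariant Learner Must Infer an Unknown Rotation}

\begin{definition}[Invariance]
A learner is \emph{rotation invariant} if applying one matrix $A\in O(d)$ to all inputs, including the test input, leaves the law of its prediction unchanged. It is \emph{affine invariant} if this holds for all $A\in GL(d)$.
\end{definition}

Consider a model $f(x)=g_\theta(Wx)$ with arbitrary $g_\theta$ and isotropic initial weights $W^0$. Training it by gradient descent or SGD gives a rotation invariant learner \citep{ng,li,wadia}. Indeed, replacing $(x,W^0)$ by $(Ax,W^0A^\top)$ changes neither the law of $W^0$ nor any activation during training. The same argument covers every update rule that commutes with $W\mapsto WA^\top$, including momentum, weight decay, damped Newton, K-FAC, Shampoo and Muon.

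For a subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V$, and let $O_V$ be the group of orthogonal matrices that fix $V$ pointwise. The pair
\[
x_V=(\Pi_Vx,\ \|x\|)
\]
identifies the $O_V$-orbit of $x$, which is a sphere parallel to $V^\perp$. An $r$-index model is a function of $x_V$ with $\dim V\le r$. Let $P^V$ be the average of $HP$ over Haar distributed $H\in O_V$, and put
\begin{equation}
J(V)=\KL(P\,\|\,P^V),\qquad J_r=\min_{\dim V\le r}J(V).
\end{equation}
The minimum exists because $J$ is lower semicontinuous on each Grassmannian. Under any $O_V$-invariant law $Q$, the input is uniform on its orbit given $(x_V,y)$. The chain rule therefore gives
\begin{equation}\label{eq:pyth}
\KL(P\,\|\,Q)=J(V)+\KL(P^V\|\,Q)\ \ge\ J(V).
\end{equation}
In particular $J(V)$ decreases as $V$ grows. For spherical inputs, $J(V)$ is the conditional mutual information $\cI(y;x\mid x_V)$. This is the excess cross entropy of the best predictor based on $x_V$, and it is at most $\log|\cY|$.

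\paragraph{The hidden rotation experiment.} Fix a subspace $U$ of codimension $m\ge3$ with $J(U)<\infty$. The main case is $U=\{0\}$, $m=d$. Draw $R$ from Haar measure on $O_U$, and then draw $S$ and the test example from $RP$. A rotation invariant learner has the same test loss in this experiment as on $P$. This reduction is due to \citet{ng} and \citet{li}. Since $\KL(RP\,\|\,P^U)=J(U)$ for every $R\in O_U$,
\begin{equation}\label{eq:info}
I:=\cI(R;S)\le nJ(U).
\end{equation}
Spherical unlabeled inputs are independent of $R$ and of the labeled examples, so Eq.~\ref{eq:info} allows any number of them. For other input distributions we count unlabeled inputs in $n$.

It remains to understand what $I$ nats about a rotation are good for. They are enough to locate about $I/d$ directions. We prove that no other use of them is substantially better.

\subsection{A Random Rotation Erases Structure Unless One Column Predicts Another}

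Let $H$ be a random element of $O(q)$, $q\ge3$, with an arbitrary law. Define
\begin{equation}
\eta(H)=\sup_{u,v\text{ orthonormal}}\ \E\,\big\|\E[Hv\mid Hu]\big\|^2\ \in[0,1].
\end{equation}
Let $\sigma$ be the uniform probability measure on the unit sphere of $\R^q$, let $\Ent(p)=\int p\log p\,d\sigma$, and put $T\phi(z)=\E\,\phi(H^\top z)$. If $z$ has density $p$ and is independent of $H$, then $Hz$ has density $Tp$.

\begin{theorem}\label{thm:sdpi}
For every probability density $p$ and every $\phi\in L^2(\sigma)$,
\[
\Ent(Tp)\le\eta(H)\Ent(p),\qquad \Var_\sigma(T\phi)\le\eta(H)\Var_\sigma(\phi).
\]
\end{theorem}

\begin{proof}
Write $\eta=\eta(H)$, and let $\nabla$ be the gradient on the sphere. First let $p$ be smooth. Take $z\sim\sigma$ independent of $H$, and put $z'=Hz$. Then $z'$ is also uniform and independent of $H$, so
\[
Tp(z')=\E[p(z)\mid z'],\qquad \nabla Tp(z')=\E[H\nabla p(z)\mid z'].
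\]
Let $w=\E[H\nabla p(z)\mid z,z']$. Given $z=u$, the matrix $H$ has its original law, $z'$ equals $Hu$, and $\nabla p(u)$ is a fixed vector orthogonal to $u$. Hence
\[
\E\big[\|w\|^2\mid z\big]\le\eta\,\|\nabla p(z)\|^2 .
\]
Since $\nabla Tp(z')=\E[w\mid z']$, Jensen's inequality gives
\begin{equation}\label{eq:dirichlet}
\int\|\nabla Tp\|^2d\sigma\le\eta\int\|\nabla p\|^2d\sigma .
\end{equation}
If $p$ is also positive, the conditional Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fisher}
\int\frac{\|\nabla Tp\|^2}{Tp}\,d\sigma
=\E\,\frac{\|\E[w\mid z']\|^2}{\E[p(z)\mid z']}
\le\E\,\frac{\|w\|^2}{p(z)}
\le\eta\int\frac{\|\nabla p\|^2}{p}\,d\sigma .
\end{equation}

For general $p$ and $\phi$, run the heat flow on the sphere: $p_t=e^{t\Delta}p$ and $\phi_t=e^{t\Delta}\phi$. For $t>0$ both are smooth and $p_t$ is positive, and
\[
\Ent(p)=\int_0^\infty\!\!\int\frac{\|\nabla p_t\|^2}{p_t}\,d\sigma\,dt,\qquad
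\Var_\sigma(\phi)=2\int_0^\infty\!\!\int\|\nabla\phi_t\|^2d\sigma\,dt .
\]
The heat flow commutes with rotations, and hence with $T$. Apply Eq.~\ref{eq:fisher} to $p_t$ and Eq.~\ref{eq:dirichlet} to $\phi_t$, and integrate over $t$.
\end{proof}

Integrating a Fisher information inequality along the heat flow is the method of \citet{stam}, used on the sphere by \citet{carlen}. The new point is that two columns of $H$ control $T$ at all frequencies at once. This is why we need no smoothness from the target. In turn, two columns are controlled by their entropy.

\begin{lemma}\label{lem:pair}
Let $u,v$ be orthonormal, and let $\kappa$ be the relative entropy of $(Hu,Hv)$ with respect to a uniformly random orthonormal pair in $\R^q$. Then
\[
1-\E\big\|\E[Hv\mid Hu]\big\|^2\ \ge\ e^{-2\kappa/(q-2)} .
\]
\end{lemma}

The proof is a one-dimensional calculation, given in Appendix~\ref{app:pair}.

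\subsection{Revealing a Few Directions Makes All Others Unpredictable}

Fix an integer $0\le r\le m-3$, and put
\begin{equation}
D=\frac{(r+1)(m-1)}{8},\qquad \cV=\{V\supseteq U:\ \dim V\le\dim U+r\}.
\end{equation}
We repeatedly tell the learner the images under $R$ of the two directions it can best predict. This is an adaptive form of the pinning argument of \citet{montanari} and \citet{raghavendra}. It also resembles the passage to global sets by restriction in finite linear groups \citep{evra}.

\begin{lemma}\label{lem:pin}
For every $\varepsilon>0$ there is a $\sigma$-field $\cF$, generated by $S$ and a function of $(S,R)$, with the following properties.
\begin{enumerate}
\item There are $\cF$-measurable $V\in\cV$ and $\bar R\in O_U$ such that $R=\bar RH$ with $H\in O_V$.
\item Let $\eta$ be the coefficient of $H$, acting on $V^\perp$, under its conditional law given $\cF$. Then $\E(1-\eta)\ge e^{-I/D}-\varepsilon$.
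\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\lfloor r/2\rfloor+1$. Start from $V_0=U$ and the $\sigma$-field $\cF_0$ generated by $S$. At stage $j=0,\dots,k-1$, the field $\cF_j$ determines a subspace $V_j$ of codimension $m_j=m-2j\ge3$ and the restriction of $R$ to $V_j$. Extend this restriction to an $\cF_j$-measurable orthogonal matrix $\bar R_j$, so that $R=\bar R_jH_j$ with $H_j\in O_{V_j}$. Let $\eta_j$ be the coefficient of $H_j$ given $\cF_j$. Choose an $\cF_j$-measurable orthonormal pair $u_j,v_j\in V_j^\perp$ that attains $\eta_j$ to within $\varepsilon$.\footnote{The quantity $\E\|\E[Hv\mid Hu]\|^2$ is the supremum of $\E[2\langle\phi(Hu),Hv\rangle-\|\phi(Hu)\|^2]$ over a countable dense family of continuous maps $\phi$. It is thus measurable in the law of $H$ and lower semicontinuous in $(u,v)$. After identifying $V_j^\perp$ with $\R^{m_j}$ by Gram--Schmidt, we take the first adequate pair from a fixed countable dense list.} Adjoin $u_j,v_j$ to $V_j$ to form $V_{j+1}$, and adjoin the \emph{answer} $(Ru_j,Rv_j)$ to $\cF_j$ to form $\cF_{j+1}$.

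Let $\kappa_j$ be the relative entropy of the $j$th answer given $\cF_j$, with respect to a uniform orthonormal pair in $(RV_j)^\perp$. Fix a value $s$ of $S$. Each pair $(u_j,v_j)$ is then a function of the earlier answers, so the list of answers is a function of $R$. If $R$ were Haar distributed on $O_U$, each answer would be uniform given the earlier ones. The chain rule and the data processing inequality give
\[
\sum_{j<k}\E[\kappa_j\mid S=s]\le\KL\big(\mathrm{law}(R\mid S=s)\,\|\,\mathrm{Haar}\big).
\]
Averaging over $s$ yields $\sum_j\E\kappa_j\le I$. Because $(r+1)/2\le k\le(m-1)/2$,
\[
\sum_{j<k}(m_j-2)=k(m-k-1)\ge2D .
\]
Hence some fixed $j<k$ has $2\,\E\kappa_j/(m_j-2)\le I/D$. For this $j$, Lemma~\ref{lem:pair} and Jensen's inequality give
\[
\E(1-\eta_j)+\varepsilon\ \ge\ \E\,e^{-2\kappa_j/(m_j-2)}\ \ge\ e^{-I/D}.
\]
Since $2j\le r$, we have $V_j\in\cV$. Take $\cF=\cF_j$.
\end{proof}

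\subsection{Test Predictions Capture Only a Few Directions of the Task}

The two preceding subsections combine into our main inequality.

\begin{theorem}\label{thm:main}
Every learner in the hidden rotation experiment, and hence every rotation invariant learner on $P$, obeys the following bounds, in which $I\le nJ(U)$.
\begin{enumerate}
\item[(a)] If $x$ is spherical, the excess cross entropy is at least
\[
e^{-I/D}\,\inf_{V\in\cV}J(V).
\]
\item[(b)] If $x$ is spherical and $y$ is real with finite variance, the excess squared error is at least
\[
e^{-I/D}\,\inf_{V\in\cV}A(V),\qquad A(V)=\E\big(\E[y\mid x]-\E[y\mid x_V]\big)^2 .
\]
\item[(c)] For any input distribution and any loss with values in $[0,1]$, the test loss is at least
\[
\inf_{V\in\cV}L(V)-2J(U)\sqrt{\frac{n}{(r+1)(m-1)}},
\]
where $L(V)$ is the infimum of the test loss on $P$ over functions of $x_V$.
\end{enumerate}
\end{theorem}

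\begin{proof}
Take $\cF,V,\bar R,H,\eta$ from Lemma~\ref{lem:pin}. Given $\cF$, the learner's predictor is fixed and the test example has law $Q=\E[RP\mid\cF]$. The law $RP^V=\bar RP^V$ is also $\cF$-measurable.

Under $P$, condition on $(x_V,y)$. What remains of $x$ is a point on a sphere in $V^\perp$, and $J(V)$ is the mean of $\Ent(p)$ over its conditional densities $p$. Spheres of radius zero contribute nothing. Applying $H$ leaves $(x_V,y)$ unchanged and replaces $p$ by $Tp$. Theorem~\ref{thm:sdpi} therefore gives
\begin{equation}\label{eq:key}
\KL(Q\,\|\,\bar RP^V)\le\eta\,J(V).
\end{equation}

(a) For every $\cF$-measurable law $Q'$,
\begin{equation}\label{eq:comp}
\E[\KL(RP\,\|\,Q')\mid\cF]=\E[\KL(RP\,\|\,Q)\mid\cF]+\KL(Q\,\|\,Q').
\end{equation}
First let $Q'$ combine the input law, which does not depend on $R$, with the learner's predicted label distribution. Then Eq.~\ref{eq:comp} shows that the excess cross entropy is at least $\E\,\KL(RP\,\|\,Q)$. Next let $Q'=\bar RP^V$. The left side of Eq.~\ref{eq:comp} is then $J(V)$, so Eq.~\ref{eq:key} gives $\E[\KL(RP\,\|\,Q)\mid\cF]\ge(1-\eta)J(V)$. Take expectations and let $\varepsilon\to0$.

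(b) Write $f^\star=\E[y\mid x]$ as $f^V+\phi$, where $f^V=\E[y\mid x_V]$ is the average of $f^\star$ over orbits. The regression function of $RP$ is $(f^V+\phi\circ H^\top)\circ\bar R^\top$. Given $\cF$, the excess squared error of any predictor is at least the conditional variance of this random element of $L^2$, which is
\[
\|\phi\|^2-\big\|\E[\phi\circ H^\top\mid\cF]\big\|^2 .
\]
The function $\phi$ has mean zero on each orbit. By Theorem~\ref{thm:sdpi}, the display is at least $(1-\eta)\|\phi\|^2=(1-\eta)A(V)$. Conclude as in (a).

(c) Under $P^V$, the position of $x$ within its orbit is independent noise. So no predictor has loss below $L(V)$ on $P^V$, or on $\bar RP^V$. By Eq.~\ref{eq:key} and Pinsker's inequality, the loss on $Q$ is at least $L(V)-\sqrt{\eta J(U)/2}$. Finally $\E\eta\le I/D+\varepsilon\le nJ(U)/D+\varepsilon$. Apply Jensen's inequality and let $\varepsilon\to0$.
\end{proof}

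\section{Whitening, Second Order Optimization, and the Learning Curve}

We now apply Theorem~\ref{thm:main} to whitened data. We first treat all targets together, then work out the case of deep random teachers, and finally turn to second order optimizers.

\subsection{Whitening Costs $d$ Examples per Direction}

Assume that $\Sigma=\E\,xx^\top$ exists and is invertible, and call $\hat P=\Sigma^{-1/2}P$ the \emph{whitened task}. The input is \emph{elliptical} if $\Sigma^{-1/2}x$ is spherical. Centered Gaussians are the main example.

\begin{definition}[Whitened learner]
A \emph{whitened learner} is either a rotation invariant learner run on the inputs $\Sigma^{-1/2}x$, or an affine invariant learner run on $x$.
\end{definition}

In both cases the test loss equals that of a rotation invariant learner on $\hat P$. In this subsection, $J_r$ and $r$-index models refer to $\hat P$.

The second case includes whitening computed from data, as observed by \citet{shamir}. Suppose that $F=XX^\top$ is invertible, where $X$ holds the training inputs, or unlabeled inputs, or both. If $M$ whitens $X$ and $M'$ whitens $AX$, then $MFM^\top=(M'A)F(M'A)^\top$ is the identity, so
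\begin{equation}\label{eq:whiten}
M'A=OM\quad\text{for some }O\in O(d).
\end{equation}
Whitening followed by a rotation invariant learner is therefore affine invariant. If the test inputs are included in $X$, then $F$ need not be invertible. The whitened Gram matrix is then the projection onto the row space of $X$, which $A$ does not change, and it determines the whitened inputs up to a rotation.

\subsubsection{Every learnable target is close to a multi-index model}

\begin{corollary}\label{cor:only}
Let the input be elliptical and $\cY$ finite, and suppose that $r=\lfloor 8n/(d-1)\rfloor$ is at most $d-3$. Then every whitened learner has excess cross entropy at least $J_r/|\cY|$. If $y=f^\star(x)\in\{\pm1\}$ for a measurable $f^\star$, and a whitened learner has classification error $\epsilon$, then the best $r$-index classifier has error at most $4\epsilon$.
\end{corollary}

\begin{proof}
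Take $U=\{0\}$. Then $D\ge n$ and $I\le n\log|\cY|$, so $e^{-I/D}\ge1/|\cY|$. The first claim is Theorem~\ref{thm:main}(a). For the second, the learner's squared error is $4\epsilon$, so $\inf_VA(V)\le8\epsilon$ by part (b). With $f^V=\E[y\mid x_V]$ we have $A(V)=\E[1-(f^V)^2]\ge\E[1-|f^V|]$, which is twice the error of $\operatorname{sign}f^V$.
\end{proof}

\subsubsection{The learning curve of every task}

Let $\cE_t$ be the infimum of the excess cross entropy over whitened learners with $t$ labeled examples. Define
\begin{equation}
\psi(s)=\min_{0\le r\le d}\Big\{J_r+\frac rs\Big\}.
\end{equation}

\begin{theorem}\label{thm:curve}
For every task with elliptical inputs and finitely many labels, and every $n\ge1$,
\begin{equation}\label{eq:lower}
\frac1n\sum_{t<n}\cE_t\ \ge\ \frac19\,\psi(n/d).
\end{equation}
If the label log-probabilities of $\hat P$ are $\Lambda$-Lipschitz in the input, then also
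\begin{equation}\label{eq:upper}
\frac1n\sum_{t<n}\cE_t\ \le\ \psi(n/d)\,\log\big(3+18n\Lambda\sqrt d\big).
\end{equation}
\end{theorem}

\begin{proof}
Run the hidden rotation experiment for $\hat P$ with $U=\{0\}$, and let $I_t$ be the information that $t$ examples carry about $R$. By the chain rule, $e_t=I_{t+1}-I_t$ is the excess cross entropy of the Bayes predictor after $t$ examples. Thus $\cE_t\ge e_t$, and $\sum_{t<n}\cE_t\ge I_n$.

For any $r\le d-3$, Theorem~\ref{thm:main}(a) gives $e_t\ge J_re^{-I_t/D}$. Hence
\[
e^{I_{t+1}/D}\ \ge\ e^{I_t/D}\Big(1+\frac{e_t}{D}\Big)\ \ge\ e^{I_t/D}+\frac{J_r}{D},
\]
and summing over $t$ gives
\begin{equation}\label{eq:cumulative}
I_n\ \ge\ D\log\Big(1+\frac{nJ_r}{D}\Big).
\end{equation}
Let $\Psi=n\psi(n/d)=\min_r\{nJ_r+rd\}$, which we may assume is positive. Since $J_d=0$, we have $\Psi\le d^2$. Choose $r=\lfloor\Psi/(2d)\rfloor\le d/2$. Then
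\[
nJ_r\ge\Psi-rd\ge\frac\Psi2,\qquad D\ge\frac{\Psi(d-1)}{16d}\ge\frac\Psi{20}.
\]
The right side of Eq.~\ref{eq:cumulative} increases with both $D$ and $nJ_r$. So $I_n\ge(\Psi/20)\log11\ge\Psi/9$, which is Eq.~\ref{eq:lower}. Eq.~\ref{eq:upper} is attained by a Bayes mixture over $r$-index models, as shown in Appendix~\ref{app:upper}.
\end{proof}

For example, if $J_r\asymp(1+r)^{-\beta}$ for $r\le d/2$, then $\psi(n/d)\asymp(n/d)^{-\beta/(1+\beta)}$ for $d\le n\le d^{2+\beta}$.

There is also a statement at a single sample size. Let $r_n$ be the least $r$ with $nJ_r\le(r+1)d$, and suppose that $1\le r_n\le d/3$. Under the hypotheses of Eq.~\ref{eq:upper},
\begin{equation}
e^{-14}J_{2r_n}\ \le\ \cE_n\ \le\ 2J_{r_n-1}\log\big(3+18n\Lambda\sqrt d\big).
\end{equation}
For the left inequality, apply Theorem~\ref{thm:main}(a) with $r=r_n$ and an $r_n$-dimensional $U$ that attains $J_{r_n}$. Then $I/D\le8d/(d-r_n-1)\le14$. The right inequality follows from Eq.~\ref{eq:upper}, because $\cE_t$ is nonincreasing and $r_nd<nJ_{r_n-1}$.

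\subsubsection{Comparison with unwhitened data}

The factor $d$ in Theorem~\ref{thm:curve} is a cost of whitening, and does not follow from rotation invariance alone. To see this, give a rotation invariant learner the matrix $\Sigma$ that whitening would use and then discard. This matrix rotates along with the inputs, as it would if it were computed from unlabeled data.

\begin{theorem}\label{thm:price}
Let $\hat P$ be any whitened task with spherical inputs and finitely many labels, and let $s\ge1$ be an integer. There is a covariance $\Sigma$ for which the task $\Sigma^{1/2}\hat P$ has the following properties.
\begin{enumerate}
\item Some rotation invariant learner that is given $\Sigma$ has excess cross entropy at most $\psi(s)$, on average over sample sizes $t<s$.
\item Every whitened learner has excess cross entropy at least $\psi(s)/9$, on average over sample sizes $t<sd$.
\end{enumerate}
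\end{theorem}

\begin{proof}
The second claim is Eq.~\ref{eq:lower}. For the first, let $r$ attain $\psi(s)$, and let the orthonormal columns of $B_0\in\R^{d\times r}$ span a subspace that attains $J_r$. Write the optimal $r$-index predictor as $\pi(y\mid B_0^\top\hat x,\|\hat x\|)$, where $\hat x=\Sigma^{-1/2}x$. Choose $\Sigma$ with distinct eigenvalues and with the columns of $B_0$ as its leading eigenvectors.

From $\Sigma$ the learner recovers $B_0$ up to the signs of its columns. It predicts with the Bayes mixture of the $2^r$ resulting models under a uniform prior. This rule is rotation invariant. Its total cross entropy over $s$ successive predictions exceeds that of the correct model by at most $r\log2$. Its average excess is therefore at most $J_r+(r\log 2)/s\le\psi(s)$.
\end{proof}

Taking $r=d$ in this proof gives a statement that needs no alignment. For \emph{any} $\Sigma$ with distinct eigenvalues and any target, a learner that keeps $\Sigma$ has total excess loss at most $d\log2$ over all sample sizes. After whitening, the total up to size $n$ is at least $\min_r\{nJ_r+rd\}/9$.

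\subsubsection{Inputs that are not elliptical}

Let $\nu=\KL\big(\mathrm{law}(\Sigma^{-1/2}x)\,\|\,\mathcal N(0,\mathrm{Id})\big)$ measure the non-Gaussianity of the input. In Eq.~\ref{eq:pyth}, take $Q$ to have standard Gaussian inputs and independent uniform labels. This gives $J_0\le\nu+\log|\cY|$. By Theorem~\ref{thm:main}(c), for $r\le d-3$ no whitened learner beats the best $r$-index classifier by more than
\begin{equation}\label{eq:nongauss}
2\big(\nu+\log|\cY|\big)\sqrt{\frac{n}{(r+1)(d-1)}}
\end{equation}
in classification error.

\subsubsection{Summary of consequences}

After whitening, the effective size of a dataset is $n/d$. A task that needs $r$ directions needs order $rd$ examples, whatever follows the first layer. Having $n\gg d$ is thus enough only for tasks with few relevant directions. A model can escape this limit only through non-elliptical structure in its inputs, or by breaking the symmetry.

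\subsection{Only the Affine Part of a Deep Teacher Is Learnable from $o(d^2)$ Examples}

Theorem~\ref{thm:main} turns a learning problem into an approximation problem, which is often much easier. We illustrate this with an arbitrary Lipschitz network whose readout is random. Norms of functions are taken in $L^2$ of the input law.

\begin{theorem}\label{thm:deep}
Let $h:\R^d\to\R^p$ be $\Lambda$-Lipschitz. Let $x\in\R^d$, $a\in\R^p$ and $\xi\in\R$ be independent standard Gaussians, where $a$ is drawn once, and put
\[
f^\star(x)=\langle a,h(x)\rangle/\sqrt d,\qquad y=f^\star(x)+\tau\xi,\qquad\tau>0.
\]
Let $f_\perp$ be $f^\star$ minus its best affine approximation. The output $\hat f$ of every rotation invariant learner satisfies
\[
\E\|\hat f-f^\star\|^2\ \ge\ \E\|f_\perp\|^2-C\Lambda^2\left[\Big(\frac{\Lambda^2n}{\tau^2d^2}\Big)^{1/3}+\frac1{\sqrt d}\right],
\]
where $C$ is an absolute constant and the expectations include $a$.
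\end{theorem}

\begin{corollary}\label{cor:deep}
Let $h$ be a fully connected network of fixed depth, with widths proportional to $d$, a fixed Lipschitz activation, and independent centered Gaussian weights whose variance is the inverse fan-in. Fix $\tau>0$. If $n/d\to\infty$ and $n/d^2\to0$, then the Bayes optimal excess squared error, over all learners, is $\E\|f_\perp\|^2+o(1)$.
\end{corollary}

Both results are proved in Appendix~\ref{app:deep}. The optimal learning curve of a deep random teacher, including a ReLU teacher, is therefore flat on the whole range $d\ll n\ll d^2$.

\subsection{Second Order Optimization Obeys the Same Bounds at Finite Width}

\subsubsection{Unregularized methods}

The affine invariance of second order updates is well known \citep{martens,li}. Combined with our results, it limits generalization for every target.

\begin{corollary}\label{cor:newton}
Let $f(x)=g_\theta(Wx)$ have any width and depth, and let the training inputs have invertible $F$. Initialize $W^0=\Xi M$, where $M$ whitens the training inputs and $\Xi$ is zero or isotropic, with $\Xi$, $\theta^0$ and the data independent. Train by Newton's method, Gauss--Newton or natural gradient descent with invertible curvature matrices, or by K-FAC with an invertible, undamped input factor in the first layer. The result is a whitened learner. In particular, Corollary~\ref{cor:only} and Eqs.~\ref{eq:lower} and~\ref{eq:nongauss} apply to it.
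\end{corollary}

\begin{proof}
Replace every input $x$ by $Ax$. By Eq.~\ref{eq:whiten} the new initial weights are $\Xi OMA^{-1}$, which have the law of $W^0A^{-1}$. The substitution $W\mapsto WA^{-1}$ is an invertible linear reparametrization that restores all activations. Gradients transform under it as covectors, and the three curvature matrices transform as bilinear forms. The preconditioned steps therefore transform as the parameters do.

For K-FAC, the first layer step is $G^{-1}(\nabla_W\mathrm{Loss})F^{-1}$, where the output factor $G$ is unchanged by the substitution. The gradient is multiplied on the right by $A^\top$, and $F$ becomes $AFA^\top$. So the step is multiplied on the right by $A^{-1}$, and the steps of later layers do not change.

By induction, the two runs have weights $(W^t,\theta^t)$ and $(W^tA^{-1},\theta^t)$, and they make the same predictions.
\end{proof}

\subsubsection{Regularized methods}

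Now precondition the first layer gradient by $(\Sigma+\lambda\,\mathrm{Id})^{-1}$, starting from $W^0=\Xi(\Sigma+\lambda\,\mathrm{Id})^{-1/2}$. This is exactly gradient descent on the partially whitened inputs $\tilde x=(\Sigma+\lambda\,\mathrm{Id})^{-1/2}x$. \citet{wadia} suggested that a regularized preconditioner loses information within its leading eigenspace. For this preconditioner we can prove it.

\begin{corollary}\label{cor:damped}
Let $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and let $\cY$ be finite. Fix $m\le d$ and $0\le r\le m-3$. Consider classifiers that see the last $d-m$ principal components, $r$ linear combinations of the first $m$, and $\|\tilde x\|$. No rotation invariant learner run on $\tilde x$ beats the best such classifier by more than
\[
2\Big(\log|\cY|+\frac14\sum_{j\le m}\frac{\lambda^2}{\lambda_j^2}\Big)\sqrt{\frac n{(r+1)(m-1)}}
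\]
in classification error.
\end{corollary}

\begin{proof}
Let $U$ be the span of the last $d-m$ eigenvectors. The $j$th principal component of $\tilde x$ has variance $1/(1+b_j)$, where $b_j=\lambda/\lambda_j$. Its relative entropy with respect to $\mathcal N(0,1)$ is
\[
\frac12\Big(\log(1+b_j)-\frac{b_j}{1+b_j}\Big)\le\frac{b_j^2}4 .
\]
Let $Q$ replace the first $m$ components by standard Gaussians and the label by an independent uniform one. This law is $O_U$-invariant, so Eq.~\ref{eq:pyth} gives $J(U)\le\log|\cY|+\sum_{j\le m}b_j^2/4$. Apply Theorem~\ref{thm:main}(c).
\end{proof}

As long as the sum is bounded, each direction learned inside the flattened subspace costs order $m$ examples.

\section{Discussion}

\paragraph{When does whitening hurt?} After whitening, the best attainable learning curve depends on an elliptical task only through the sequence $J_r$, up to the factors in Theorem~\ref{thm:curve}. It no longer depends on the covariance. A fixed algorithm that is misled by the covariance may gain from this, as \citet{amari} and \citet{yoshida} observe. When the covariance points to the relevant directions, whitening can waste a factor $d$ in data, and no choice of later layers or training schedule recovers it.

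\paragraph{Scope of the results.} The lower bounds apply to trained networks directly. The matching upper bounds use Bayes mixtures built from the task, and we do not claim that SGD attains them. For $n\ge d$, Eq.~\ref{eq:nongauss} is uninformative once $\nu$ is of order $\sqrt d$, as it may be for natural images. Adam and convolutional first layers are not rotation invariant. On anisotropic inputs, a second order method also falls outside Corollary~\ref{cor:newton} if it uses a pseudoinverse, or if its initial weights are nonzero and isotropic in the raw coordinates.

\paragraph{Open problems.} An analogue of Theorem~\ref{thm:sdpi} for signed permutations would be a step towards a similar theory for Adam, and an analogue for rotations acting on patches would address convolutions. For strongly non-Gaussian inputs, it remains to find the class of targets that takes the place of multi-index models.

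\appendix

\section{A Predictable Column Has Large Relative Entropy}\label{app:pair}

This appendix proves Lemma~\ref{lem:pair}. Let $w$ be a random unit vector in $\R^{q-1}$ with relative entropy $\kappa'<\infty$ with respect to the uniform law. Put $\mu=\|\E w\|$, which is less than $1$. We claim that
\begin{equation}\label{eq:mean}
\kappa'\ \ge\ -\frac{q-2}2\log(1-\mu^2).
\end{equation}

One coordinate $t$ of a uniform unit vector has density proportional to $(1-t^2)^{(q-4)/2}$ on $(-1,1)$. Let $c(s)=\log\E e^{st}$, and let $c^*$ be its Legendre transform. The variational formula for relative entropy, applied to the coordinate along $\E w$, gives $\kappa'\ge c^*(\mu)$. Let $\E_s$ denote expectation under the law of $t$ tilted by $e^{st}$. Integration by parts gives
\[
s\,\E_s[1-t^2]=(q-2)\,\E_s[t].
\]
Put $b=\E_s[t]=c'(s)$, which increases from $0$ to $1$ as $s$ goes from $0$ to $\infty$. Since $\E_s[t^2]\ge b^2$,
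\[
(c^*)'(b)=s\ \ge\ \frac{(q-2)\,b}{1-b^2}.
\]
Integrating from $0$ to $\mu$, with $c^*(0)=0$, proves Eq.~\ref{eq:mean}.

Now condition on $Hu$. The vector $Hv$ lies on the unit sphere of $(Hu)^\perp$, a space of dimension $q-1$. Let $\kappa'(Hu)$ be its conditional relative entropy with respect to the uniform law there. The chain rule gives $\E\kappa'(Hu)\le\kappa$, and we may assume that $\kappa$ is finite. By Eq.~\ref{eq:mean} and Jensen's inequality,
\[
1-\E\|\E[Hv\mid Hu]\|^2\ \ge\ \E\,e^{-2\kappa'(Hu)/(q-2)}\ \ge\ e^{-2\kappa/(q-2)} .
\]
\qed

\section{A Learner That Attains the Learning Curve}\label{app:upper}

We prove Eq.~\ref{eq:upper} by a standard mixture argument \citep{haussler}. We work with the whitened task, so that $\E\|x\|\le\sqrt d$. Let $r$ attain $\psi(n/d)$. If $r=0$, the best function of $\|x\|$ is a rotation invariant predictor with excess loss $J_0=\psi(n/d)$. So assume that $r\ge1$.

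Let the orthonormal columns of $B_0\in\R^{d\times r}$ span a subspace $V$ that attains $J_r$. The best predictor based on $x_V$ is
\[
\pi(y\mid B_0^\top x,\|x\|)=\int_{O_V}\hat P(y\mid Hx)\,dH .
\]
It is an average of functions with $\Lambda$-Lipschitz logarithms, so its logarithm is $\Lambda$-Lipschitz in $x$. For each $B\in\R^{d\times r}$ with orthonormal columns, put $p_B(y\mid x)=\pi(y\mid B^\top x,\|x\|)$. The learner is the Bayes mixture of the models $p_B$ under the uniform prior on $B$. It is rotation invariant because $p_{AB}(y\mid Ax)=p_B(y\mid x)$ for $A\in O(d)$.

\paragraph{Nearby frames give similar predictions.} Suppose that $\|B-B_0\|_{\mathrm{op}}\le\delta$, so that $\|BB^\top-B_0B_0^\top\|_{\mathrm{op}}\le2\delta$. Given $x$, let $x'$ have component $B_0B^\top x$ in $V$. Let its component in $V^\perp$ have length $\|x-BB^\top x\|$ and point along $x-\Pi_Vx$, with any direction allowed if that vector is zero. Then $p_B(y\mid x)=p_{B_0}(y\mid x')$ and $\|x'-x\|\le3\delta\|x\|$. Hence
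\[
|\log p_B(y\mid x)-\log p_{B_0}(y\mid x)|\le3\Lambda\delta\|x\|.
\]

\paragraph{Nearby frames have enough prior mass.} The frames lie in the unit ball of an $rd$-dimensional normed space. By comparing volumes, a maximal $\delta$-separated set of frames has at most $(1+2/\delta)^{rd}$ elements. The $\delta$-balls around these elements cover all frames, and all $\delta$-balls centered at frames have equal prior mass. This mass is therefore at least $(1+2/\delta)^{-rd}$.

\paragraph{Conclusion.} The total cross entropy of $n$ successive predictions is $-\log\int\prod_{i\le n}p_B(y_i\mid x_i)\,dB$. Restricting the integral to the $\delta$-ball around $B_0$ and taking expectations gives
\[
\sum_{t<n}\cE_t\ \le\ nJ_r+3n\Lambda\delta\sqrt d+rd\log(1+2/\delta).
\]
With $\delta=1/(3n\Lambda\sqrt d)$, the right side is at most $nJ_r+rd\log(3+18n\Lambda\sqrt d)$. This proves Eq.~\ref{eq:upper}. \qed

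\section{Deep Teachers with a Random Readout}\label{app:deep}

Here $C$ denotes absolute constants, and $\nabla h$ is the $p\times d$ Jacobian of $h$. We use the Gaussian Poincar\'e inequality $\Var\phi\le\E\|\nabla\phi\|^2$. We also use the Gaussian integration by parts identity
\begin{equation}\label{eq:div}
\E\big(\langle x,v\rangle-\operatorname{div}v\big)^2=\E\|v\|^2+\E\tr\big[(\nabla v)^2\big],
\end{equation}
which holds for Lipschitz maps $v:\R^d\to\R^d$.

\subsection{Linear Statistics of the Jacobian Have Small Variance}

\begin{lemma}\label{lem:jac}
For every $\Theta\in\R^{p\times d}$, $\Var\langle\Theta,\nabla h(x)\rangle\le12\Lambda^2\|\Theta\|_F^2$.
\end{lemma}

\begin{proof}
Put $v=\Theta^\top(h-\E h)$ and $b=\Lambda^2\|\Theta\|_F^2$. Then $\operatorname{div}v=\langle\Theta,\nabla h\rangle$ and $\|\nabla v\|_F^2\le b$. The Poincar\'e inequality gives $\E\|v\|^2\le b$, so the left side of Eq.~\ref{eq:div} is at most $2b$. A second use of the Poincar\'e inequality gives
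\[
\Var\langle x,v\rangle\le\E\|v+\nabla h^\top\Theta x\|^2\le4b .
\]
Hence $\Var(\operatorname{div}v)\le2(2b+4b)$.
\end{proof}

\subsection{The Nonlinear Part Has No Low Dimensional Component}

Let $f_\perp^V$ be the average of $f_\perp$ over $O_V$.

\begin{lemma}\label{lem:spread}
If $r+1\le d/2$, then $\E_a\sup_{\dim V\le r}\|f_\perp^V\|^2\le C\Lambda^2\sqrt{(r+1)/d}$.
\end{lemma}

\begin{proof}
The best affine approximation of $f^\star$ has gradient $\E_x\nabla f^\star$. So
\[
w(x):=\nabla f_\perp(x)=N(x)^\top a/\sqrt d,\qquad N=\nabla h-\E\nabla h,\qquad\|N\|_{\mathrm{op}}\le2\Lambda .
\]
The function $f_\perp^V$ has mean zero. It is constant on orbits, so its gradient $\int_{O_V}H^\top w(Hx)\,dH$ lies in $V+\R x$. Write $x_\perp=x-\Pi_Vx$. The Poincar\'e and Jensen inequalities give
\begin{equation}\label{eq:twoterms}
\|f_\perp^V\|^2\ \le\ \E_x\|\Pi_{V+\R x}\,w(x)\|^2
=\E_x\|\Pi_Vw\|^2+\E_x\frac{\langle x_\perp,w\rangle^2}{\|x_\perp\|^2}.
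\end{equation}

Let $\Gamma=\E_xww^\top$. The first term of Eq.~\ref{eq:twoterms} is $\tr(\Pi_V\Gamma)\le\sqrt r\,\|\Gamma\|_F$. Let $x'$ be an independent copy of $x$, and put $Z=N(x)N(x')^\top$. Then
\[
\E_a\|\Gamma\|_F^2=\frac{\E(a^\top Za)^2}{d^2}\le\frac{\E(\tr Z)^2+2\,\E\|Z\|_F^2}{d^2}.
\]
We have $\|Z\|_F^2\le16\Lambda^4d$. Lemma~\ref{lem:jac} with $\Theta=N(x')$ gives $\E(\tr Z)^2\le48\Lambda^4d$. The supremum over $V$ of the first term thus has mean at most $C\Lambda^2\sqrt{r/d}$.

For the second term, use $\langle x_\perp,w\rangle^2\le2\langle x,w\rangle^2+2\|\Pi_Vx\|^2\|w\|^2$. For each fixed $V$, the variables $\|\Pi_Vx\|^2$ and $\|x_\perp\|^2$ are independent and chi-squared, with $\E\|\Pi_Vx\|^4\le3r^2$ and $\E\|x_\perp\|^{-4}\le C/d^2$. By Cauchy--Schwarz, the second term is at most
\[
\frac Cd\Big[\big(\E_x\langle x,w\rangle^4\big)^{1/2}+r\big(\E_x\|w\|^4\big)^{1/2}\Big],
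\]
which does not depend on $V$. Given $x$, the vector $w$ is centered Gaussian with covariance at most $(4\Lambda^2/d)\,\mathrm{Id}$. Both fourth moments therefore have mean at most $C\Lambda^4$. So the second term contributes at most $C\Lambda^2(r+1)/d$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:deep} and Corollary~\ref{cor:deep}}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Fix $a$ and take $U=\{0\}$. Averaging over $O_V$ is an orthogonal projection that commutes with the projection onto affine functions. Hence
\[
\|f_\perp\|^2-\|f_\perp^V\|^2\ \le\ A(V)\ \le\ \Var_xf^\star .
\]
The capacity bound for the Gaussian channel gives $J_0=\cI(x;y)\le\Var_xf^\star/(2\tau^2)$. By Theorem~\ref{thm:main}(b) and the inequality $e^{-s}\ge1-s$, the excess squared error is at least
\[
\|f_\perp\|^2-\sup_{\dim V\le r}\|f_\perp^V\|^2-\frac{4n\,(\Var_xf^\star)^2}{\tau^2(r+1)(d-1)} .
\]
The Poincar\'e and Jensen inequalities give $\E_a(\Var_xf^\star)^2\le\E\|\nabla f^\star\|^4\le3\Lambda^4$. Put $\alpha=\Lambda^2n/(\tau^2d^2)$ and average over $a$. By Lemma~\ref{lem:spread}, whenever $r+1\le d/2$,
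\[
\E\|\hat f-f^\star\|^2\ \ge\ \E\|f_\perp\|^2-C\Lambda^2\Big(\sqrt{\frac{r+1}d}+\frac{\alpha d}{r+1}\Big).
\]
If $\alpha\le1/8$, choose $r=\lfloor\alpha^{2/3}d\rfloor$. If $\alpha>1/8$, the theorem holds with $C=2$, because $\E\|f_\perp\|^2\le\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Any learner becomes rotation invariant if it first applies one Haar rotation to all inputs. This does not change its average error, because the teacher's first layer weights are isotropic. Apply Theorem~\ref{thm:deep} conditionally on the hidden weights, with $\Lambda$ a constant multiple of the product of their operator norms. Every moment of this product is bounded uniformly in $d$. The error is therefore at least $\E\|f_\perp\|^2-o(1)$ when $n/d^2\to0$.

For the upper bound, take $\hat f(x)=\frac1n\sum_iy_i(1+\langle x_i,x\rangle)$. This is an affine function and an unbiased estimate of the best affine approximation. Its error is at most
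\[
\E\|f_\perp\|^2+\frac1n\,\E\big[y^2(1+\|x\|^2)\big].
\]
Given $x$ and the hidden weights, $y$ is centered Gaussian with variance $\tau^2+\|h(x)\|^2/d$. The same operator norm bounds show that this variance has bounded moments. By Cauchy--Schwarz the last term is $O(d/n)=o(1)$.
\end{proof}

\end{document}
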